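# Positive-representation as a Conclusion: Roberts' Theorem under Bounded Income Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nehama extended Roberts' theorem to agents whose preferences agree with a quasi-linear utility on the acceptable outcomes. We ask for much less: for each vector of willingness to pay, a type set should contain one type that is quasi-linear on these outcomes up to a fixed, arbitrarily large factor $L$.

We study deterministic, onto, incentive-compatible and individually rational mechanisms without subsidies, for at least three alternatives. Every agent either can obtain any alternative whatever the others report, or can only break ties. If at least three agents are of the first kind, then after a rescaling of money all their types are positively represented, on nonnegative payments, by quasi-linear utilities, and they face an affine Clarke mechanism. If only one is, the mechanism is a fixed-price dictatorship. With two such agents the quasi-linear conclusion fails for every $L>1$. For unanimous mechanisms with at least four alternatives, we determine the nonlinear family that replaces it. The case $L=1$ gives the extensions of Roberts' theorem due to Nehama and to Ma, Meir and Parkes.

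## 1 Introduction

A designer has to select one of finitely many alternatives for a group of agents with private preferences, and wants truthful reporting to be a dominant strategy. Without money, with unrestricted preferences and at least three alternatives, the only onto solutions are dictatorships [6,16]. With money and quasi-linear preferences there are the VCG mechanisms [2,7,17], and Roberts [15] showed that every implementable onto rule is an affine maximizer.

How much of this depends on quasi-linearity? Kazumura, Mishra and Serizawa [10] study implementability and revenue uniqueness without it, and Hashimoto and Saitoh [8] extend the pivotal mechanism for public goods to wider domains. Two works are closest to ours.

Ma, Meir and Parkes [13] prove Roberts' theorem for *parallel* types, assuming individual rationality and no subsidy. They also obtain a dictatorship when the type sets contain unrestricted parallel domains and all agents but at most one have a non-parallel type. (A further impossibility theorem of theirs, for certain richer domains, needs neither payment condition and is not comparable to ours.) Nehama [14, Thm. 2] proves Roberts' theorem, assuming individual rationality, for types that are *pos-represented* by quasi-linear utilities. Both extensions start from a complete family of types that are exactly quasi-linear wherever the mechanism can operate. Neither applies once that family is perturbed, however slightly.

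### Our Results

We assume only that, for each vector of willingness to pay, some type compares monetary surpluses correctly up to a factor $L$. We call such a type set *$L$-rich*. No functional form is imposed, no relation between different types is required, and there need not be a single quasi-linear type.

Theorem 2 treats onto, incentive-compatible, individually rational mechanisms without subsidies on these domains, with at least three alternatives. Call an agent *active* if she can obtain every alternative against any reports of the others. We show that active agents exist and that the rest only break ties. The answer then depends on the number of active agents.

- With **three or more**, all their types must be pos-represented, on nonnegative payments, by quasi-linear utilities in rescaled money. The mechanism is an affine Clarke mechanism on these scales. Up to the rescaling, the hypothesis of [14] thus becomes a conclusion.
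- With **two**, non-additive mechanisms exist for every $L>1$. Under unanimity and with at least four alternatives, we characterize the mechanisms and their type sets. In the remaining cases we describe the menus but do not give an explicit list.
- With **one**, the mechanism is a fixed-price dictatorship.

Taking $L=1$ recovers the Roberts theorems of [13] and [14], including the subsidies allowed in [14]. Section 4 shows that the uniform bound $L$, individual rationality and, for $L>1$, the no-subsidy condition are all needed.

As in [14], our last step is a reduction to Roberts' theorem. The new work is to construct the coordinates in which that reduction is possible. The use of menus, veto power and induction on the agents follows Dobzinski and Nisan [4], and the use of ranges follows Barberà and Peleg [1]. Being active is the "player decisiveness" of [12]. Claim 3 was suggested by Kovalev's theorem on $\delta$-monotone maps [11]. The gap between two and three agents resembles the one in Debreu's additive representation theorem [3], and our algebraic step is the Eckmann–Hilton argument [5]. The longer proofs are in the appendix.

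## 2 Model

There are agents $N=\{1,\dots,n\}$ and a finite set $A$ of $m\ge3$ alternatives. We write $\mathbf 1_B$ for the indicator vector of $B\subseteq A$, with $\mathbf 1_a=\mathbf 1_{\{a\}}$ and $\mathbf 1_{-a}=\mathbf 1_{A\setminus\{a\}}$. Let
$$S=\{v\in[0,\infty)^A:\ \min_a v_a=0\}.$$
The difference of two points of $S$ is never positive in all coordinates, nor negative in all coordinates.

A *type* is a complete and transitive preference on $A\times\mathbb R$, strictly decreasing in the payment, with two properties.

1. There is a vector $v\in S$, necessarily unique, with $(a,v_a)\sim(b,v_b)$ for all $a,b$. This *valuation* is the willingness to pay relative to getting a worst alternative for free.
2. The preference is continuous (a closed relation) on the *relevant outcomes*, which are the pairs $(a,z)$ with $0\le z\le v_a$.

Following [14], a function $u$ *pos-represents* a type if it ranks two outcomes as the type does whenever at least one of them has $u\ge0$. Unless stated otherwise, we require this only for nonnegative payments. If $u$ is strictly decreasing in the payment and $u(a,v_a)=0$ for all $a$, this just says that $u$ represents the type on the relevant outcomes.

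Agent $i$ has a type set $T_i$. A deterministic mechanism $\langle x,p\rangle$ maps each profile $t$ to an alternative $x(t)$ and payments $p_i(t)$. It is *admissible* if truthful reporting is a dominant strategy and
$$0\le p_i(t)\le v_{i,x(t)}\qquad\text{for all } i,t.$$
These inequalities are *no subsidy* and *individual rationality*. The mechanism is *onto* if $x$ is onto. It is *unanimous* if it chooses $a$ whenever every valuation is a positive multiple of $\mathbf 1_a$. Fixing some agents' reports in an admissible mechanism gives an admissible mechanism for the others, called a *section*.

In an admissible mechanism, the payment of agent $i$ is determined by $t_{-i}$ and the chosen alternative. Her *menu* $P_i(t_{-i})\in[0,\infty]^A$ lists these prices, with $\infty$ for the alternatives she cannot obtain. Our type sets will contain a type with valuation $0$, so every menu has minimum $0$. Let $D(t,R)$ be the set of alternatives that type $t$ *demands*, that is, likes best, at the menu $R$. Incentive compatibility says that
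$$x(t)\in D(t_i,P_i(t_{-i}))\qquad\text{for all } i.$$
An agent is *active* if all her menus are finite, and so lie in $S$.

**Theorem (Roberts [15]).** *Let $m\ge3$, and let each agent have utility $\nu_{i,a}-z$, where $\nu_i$ ranges over $\mathbb R^A$. For every onto incentive-compatible mechanism there are $k_i\ge0$, not all zero, and $C\in\mathbb R^A$ such that the chosen alternative always maximizes $C_a+\sum_i k_i\nu_{i,a}$.*

## 3 Main Result

**Definition 1.** Let $1\le L<\infty$. A type with valuation $v$ has *distortion at most $L$* if, for all relevant outcomes,
$$(a,z)\succcurlyeq(b,z')\quad\Longrightarrow\quad v_b-z'\le L\,(v_a-z).$$
A type set is *$L$-rich* if for every $v\in S$ it contains a type with valuation $v$ and distortion at most $L$. Its other types are unrestricted.

For example, a type has distortion at most $L$ if it has a utility with $(v_a-z)/L\le u(a,z)\le v_a-z$ on the relevant outcomes. The type sets of [14, Thm. 2] and the unrestricted parallel domains of [13] are $1$-rich.

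In an $L$-rich set we fix one such *reference type* for each $v$, and "reporting $v$" means reporting this type. We say that $a$ is *plausible for $v$ at a menu $R$* if
$$L\,(v_a-R_a)\ge\max_b\,(v_b-R_b).$$
The maximum is nonnegative, so any maximizer is plausible. If $a$ is the only plausible alternative, we say that $v$ *forces $a$ at $R$*.

**Claim 1.** *Let $t$ be a type with valuation $v$, and let $R$ be a menu.*

1. *If $R\ge v$ then $D(t,R)=\{a:R_a=v_a\}$. Otherwise $D(t,R)\subseteq\{a:R_a<v_a\}$. In particular, if $t$ demands an alternative that it values at $0$, then $R\ge v$.*
2. *The set $\{R\in S:a\in D(t,R)\}$ is the closure of $\{R\in S:D(t,R)=\{a\}\}$.*
3. *A reference type demands only plausible alternatives. On $S\times S$, plausibility is a closed condition and forcing is an open one. Every $R\in S$ is a limit of valuations that force $a$ at $R$.*
4. *If all alternatives are plausible for $v$ at $R$, then $v=R$.*

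*Proof.* (1) Compare each outcome with the indifferent outcomes $(b,v_b)$, and recall that some price is zero.

(2) The first set is closed by (1) and continuity. To make a demanded $a$ the only demand, lower its price slightly if it is positive, and otherwise raise all other prices slightly.

(3) The first assertion follows from (1) and Definition 1, and the second is immediate. For the third, use $R+\varepsilon\mathbf 1_a$ if $R$ has a zero other than $a$, and $R-\varepsilon\mathbf 1_{-a}$ otherwise.

(4) Plausibility of all alternatives gives $v\ge R$. Plausibility of a zero of $v$ gives $v\le R$. ∎

### The mechanisms

A *scale* is an increasing bijection of $[0,\infty)$. The first mechanism is Clarke's, with money measured on scales. Agent-specific scales already appear in the discussion in [14].

**Mechanism 1.** Fix a nonempty $I\subseteq N$, a vector $C\in\mathbb R^A$, and scales $\varphi_{i,a}$ for $i\in I$, $a\in A$.

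- Choose $a^\star$ maximizing $C_a+\sum_{j\in I}\varphi_{j,a}(v_{j,a})$.
- Charge $i\in I$ the amount $p_i$ given by
$$\varphi_{i,a^\star}(p_i)=\max_aW_{i,a}-W_{i,a^\star},\qquad W_{i,a}=C_a+\sum_{j\in I\setminus\{i\}}\varphi_{j,a}(v_{j,a}).$$

A type of agent $i\in I$ with valuation $v$ *matches* this mechanism if it is pos-represented by $\varphi_{i,a}(v_a)-\varphi_{i,a}(z)$.

For the second mechanism, take continuous functions $F_a:[0,\infty)^2\to[0,\infty)$ with $F_a(0,0)=0$ that are strictly increasing and unbounded in each variable. Call $(v,w)\in S^2$ *balanced* if $F_a(v_a,w_a)$ does not depend on $a$. Each $v$ has exactly one balanced partner $w$, since the common value must be $\max_aF_a(v_a,0)$. Likewise each $w$ has exactly one.

**Mechanism 2.** Let $I=\{1,2\}$, and let these agents have valuations $v$ and $w$.

- Find $q,r\in S$ such that $(v,q)$ and $(r,w)$ are balanced.
- Choose $a^\star$ minimizing $F_a(r_a,q_a)$. Agent 1 pays $r_{a^\star}$ and agent 2 pays $q_{a^\star}$.

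The *matching* types are those pos-represented by $F_a(v_a,q_a)-F_a(z,q_a)$ for agent 1, and by $F_a(r_a,w_a)-F_a(r_a,z)$ for agent 2.

**Theorem 1.** *In Mechanism 1 or 2, suppose that all types of the agents in $I$ match, that the other agents are ignored and pay nothing, and that ties are broken in a fixed order. Then the mechanism is admissible. If every valuation occurs in every type set, it is onto and its active agents are those in $I$.*

*Proof.* An agent in $I$ faces a price vector in $S$ that does not depend on her report. The alternative $a^\star$ maximizes her pos-representing function at these prices. Some price is zero, so the maximum is nonnegative. Hence she gets a best outcome and pays at most her valuation. She obtains $a$ with the valuation $K\mathbf 1_a$ for large $K$. ∎

Our main theorem is the converse.

**Theorem 2.** *Let $m\ge3$, let all type sets be $L$-rich for some $L<\infty$, and let $\langle x,p\rangle$ be onto and admissible. Then the set $I$ of active agents is nonempty, and the menu of an active agent depends only on the valuations of the other active agents. Moreover:*

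**(a)** *If $|I|=1$, the mechanism is a fixed-price dictatorship: it always chooses a favorite alternative of the active agent from one fixed menu.*

**(b)** *If $|I|=2$, the two maps from one active agent's valuation to the other's menu are mutually inverse homeomorphisms of $S$. If in addition $m\ge4$ and the mechanism is unanimous, then the choice and the active agents' payments are as in Mechanism 2 for some functions $F_a$, and all types of the active agents match it.*

**(c)** *Suppose that $|I|\ge3$, or that $|I|=2$ and one active agent has a $1$-rich type set. Then the choice and the active agents' payments are as in Mechanism 1 for some $C$ and scales $\varphi_{i,a}$, and all types of the active agents match it. For $a\ne b$, every difference quotient of $\varphi_{i,a}$ is at most $L$ times every difference quotient of $\varphi_{i,b}$.*

In particular, inactive agents can affect the choice only among outcomes between which every active agent is indifferent.

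The proof uses five claims, proved in the appendix under the hypotheses of the theorem.

**Claim 2.** *Some agent is active.*

**Claim 3.** *Let $n=2$ and let agent 1 be active. Her menu is a continuous function $P:S\to S$ of agent 2's valuation. If agent 2 is not active, $P$ is constant. If agent 2 is active, $P$ is a homeomorphism, and agent 2's menu is the function $Q=P^{-1}$ of agent 1's valuation.*

**Claim 4.** *The menu of an active agent depends only on the valuations of the other active agents.*

**Claim 5.** *Under the hypothesis of (c), each active agent $i$ has a bijection $\theta_i:S\to\mathbb R^A/\mathbb R\mathbf 1_A$ such that, for every $t\in T_i$ with valuation $v$ and every $R\in S$,*
$$D(t,R)=\operatorname{argmax}\big(\theta_i(v)-\theta_i(R)\big).\tag{1}$$

**Claim 6.** *The second assertion of (b) holds.*

*Proof of Theorem 2.* Claims 2–4 and 6 give everything except (c). We derive (c) from Claim 5.

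*The scales.* Fix $i\in I$ and drop the index. Translate $\theta$ so that $\theta(0)=0$, and represent each class by its member in $S$. Then $\theta$ is a bijection of $S$ satisfying (1).

A type with valuation $0$ demands exactly the zeros of $R$, so $R$ and $\theta(R)$ have the same zeros. Hence $\theta(\alpha\mathbf 1_a)=\varphi_a(\alpha)\mathbf 1_a$ for a bijection $\varphi_a$ of $[0,\infty)$. Apply Claim 1(1) and equation (1) to the valuation $\alpha\mathbf 1_a$:
$$R_a\le\alpha\iff a\text{ is demanded at }R\iff\theta(R)_a\le\varphi_a(\alpha).$$
Taking $R=\alpha'\mathbf 1_a$ shows that $\varphi_a$ is increasing. The equivalence then gives $\theta(R)_a=\varphi_a(R_a)$ for all $R$.

*The types match.* Let $(a,z)$ and $(b,z')$, with $a\ne b$, be relevant for a type with valuation $v$. Let $R\in S$ equal $v$, except that $R_a=z$ and $R_b=z'$. Then $a$ is demanded at $R$ exactly when $(a,z)\succcurlyeq(b,z')$. By (1), this happens exactly when $\varphi_a(v_a)-\varphi_a(z)\ge\varphi_b(v_b)-\varphi_b(z')$.

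*The slopes.* Put $g_a=\varphi_a^{-1}$ and take $\xi,\xi',h\ge0$. The reference type with valuation $g_a(\xi+h)\mathbf 1_a+g_b(\xi'+h)\mathbf 1_b$ is indifferent between $(a,g_a(\xi))$ and $(b,g_b(\xi'))$. Therefore
$$g_b(\xi'+h)-g_b(\xi')\le L\big(g_a(\xi+h)-g_a(\xi)\big).$$
Cut two intervals of commensurable lengths into pieces of equal length and average. This bounds the difference quotient of $g_b$ on one by $L$ times that of $g_a$ on the other. Continuity extends the bound to all intervals, and inverting gives the assertion for the scales.

*The reduction.* Fix the reports of the inactive agents. Define an auxiliary mechanism for quasi-linear agents $i\in I$. Given $\nu_i\in\mathbb R^A$, it runs $\langle x,p\rangle$ on the reports $\theta_i^{-1}(\nu_i-\min_a\nu_{i,a})$, keeps the chosen alternative $a^\star$, and charges $\varphi_{i,a^\star}(p_i)$.

Agent $i$ now faces the menu $\theta_i(P_i)$. By (1), the auxiliary mechanism is incentive compatible, and each agent can always obtain every alternative. Roberts' theorem provides weights $k_i$ and a vector $C$. If some $k_i$ were zero, the others could create a unique maximizer that agent $i$ cannot change. So all weights are positive. Replacing $\theta_i$ by $k_i\theta_i$, we may take them all to be $1$.

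Let $W_i$ be as in Mechanism 1 and put $E=\theta_i(P_i)+W_i$. The report $\nu_i=\theta_i(P_i)+\varepsilon\mathbf 1_a$ yields $a$, so $a$ maximizes $E+\varepsilon\mathbf 1_a$. This holds for all $a$ and all $\varepsilon>0$, so $E$ is a constant vector. Since $\theta_i(P_i)\in S$,
$$\varphi_{i,a}(P_{i,a})=\max_bW_{i,b}-W_{i,a}.$$
By Claim 4, this formula holds at every profile of the original mechanism. It gives the payments of Mechanism 1, and with (1) it gives the choice. ∎

### Types pos-represented by quasi-linear utility functions

For $L=1$, the slope bound gives $\varphi_{i,a}(z)=k_iz$. So if $|I|\ge2$, all types of the active agents are parallel and the mechanism is a weighted Clarke mechanism. Together with (a), this yields Theorems 2 and 3 of [13]. The affine-maximizer theorem of [14] also follows.

**Corollary 1.** *Let $m\ge3$. Suppose that every type is pos-represented, on all real payments, by $v_a-z$, and that every $v\in S$ occurs in every type set. Then every onto, incentive-compatible, individually rational mechanism, with subsidies allowed, is an affine maximizer of the valuations. An agent of weight $k_i>0$ pays $h_i(t_{-i})-\big(C_{a^\star}+\sum_{j\ne i}k_jv_{j,a^\star}\big)/k_i$ for some function $h_i$.*

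*Proof.* By individual rationality for the valuation $0$, every menu $R$ has minimum at most $0$. So $\max_a(v_a-R_a)\ge0$, and the demand is $\operatorname{argmax}(v-R)$. Subtracting its minimum from each menu therefore leaves all demands unchanged, and produces an admissible mechanism with the same $x$. Apply Theorem 2 with $L=1$. In case (a), let $-C$ be the fixed menu. ∎

The statement in [14] also makes the payment of an agent of weight zero independent of her report. We do not claim this, because such an agent can be charged for breaking a tie.

### Characterizations

Theorem 2 also determines when three or more agents can be treated equally.

**Corollary 2.** *Let $m,n\ge3$, and let all agents have the same $L$-rich type set. An onto admissible mechanism with an anonymous choice rule exists if and only if there are scales $\varphi_a$ such that every type is pos-represented by $\varphi_a(v_a)-\varphi_a(z)$.*

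*Proof.* Being active is a property of $x$, so anonymity makes all agents active, and (c) applies. For the converse, use Theorem 1 with $I=N$ and common scales. ∎

Two agents are not enough for this conclusion.

**Example 1.** Let $L>1$ and $\delta=1/L$. In Mechanism 2, let every $F_a$ be
$$F(z,y)=\max(z,y)+\delta\min(z,y).$$
The two agents have the same matching types. These form an $L$-rich set, since the slopes of $F$ lie in $[\delta,1]$. The mechanism is admissible, onto and anonymous.

Suppose that these types had scales as in Corollary 2. Take the type with $q_a=0$, $q_b=y$, and all other coordinates of $q$ large. It is indifferent between $(a,F(z,y))$ and $(b,z)$, and also between $(a,y)$ and $(b,0)$. Hence
$$\varphi_a(F(z,y))=\varphi_a(y)+\varphi_b(z).$$
Setting $y=0$ gives $\varphi_a=\varphi_b$, so $F$ would be associative. But $F(F(1,1),2)=2+\delta+\delta^2$, whereas $F(1,F(1,2))=2+2\delta$. This type set therefore has an anonymous onto admissible mechanism for two agents, and none for three or more.

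## 4 Discussion

None of the following three hypotheses can be removed from Theorem 2.

**The uniform bound.** For $v\in S$, let $u(a,z)=1-z/v_a$ if $v_a>0$, and $u(a,z)=-z$ otherwise. Every valuation occurs and every type has finite distortion. At zero prices the preferences are dichotomous, so approval voting with a fixed tie-breaking order and no payments is onto and admissible. For $n\ge3$ it has no active agent.

**No subsidy, when $L>1$.** Fix $b$ and let $u(a,z)=G_a(v_a-z)$, where $G_b(y)=\min\{y,\,1+(y-1)/L\}$ and $G_a(y)=y$ for $a\ne b$. This type set is $L$-rich. Choose $a^\star$ maximizing $G_a(\sum_jv_{j,a})$, and give agent $i$ the amount $\sum_{j\ne i}v_{j,a^\star}$. For every $n$ this is incentive compatible and individually rational, and each agent can always obtain every alternative.

No scales match these types. For $a\neq b$, the indifferences $(a,v_a-y)\sim(b,v_b-y)$ with $y\le1$ would make $\varphi_a$ and $\varphi_b$ linear with the same slope. But these indifferences fail for $y>1$.

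**Individual rationality, even when $L=1$.** Put $M=\max_av_a$. Let $u(a,z)$ equal $v_a-z$ for $z\le v_a$, equal $M-z$ for $z\ge M+1$, and be linear in between. Let $n\ge2$, and charge agent $i$ the amount $1+\max_{j\ne i}M_j$ for every alternative. At most one agent is then not indifferent among all alternatives, and we let her choose.

This mechanism is onto and incentive compatible. Agent $i$ obtains $a$ with the valuation $K\mathbf 1_{\{a,b\}}+\mathbf 1_a$ for large $K$, however much the others favor $b$. An affine maximizer would thus give weight zero to all other agents, and this holds for each $i$. So the payment bound in [14] is needed too.

We leave open an explicit list for two active agents when $m=3$ or unanimity fails, and a characterization with subsidies when $L>1$.

## A Proof of Claim 2

We start with a fact that holds in every section.

**(U)** *If $a$ belongs to the range $B$, there is a $K$ such that $a$ is chosen whenever all agents report a common $v$ with $v_a>K+L\max_{b\in B\setminus\{a\}}v_b$.* (An empty maximum is $0$.)

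Take a profile that yields $a$, and let $K$ bound its valuations for $a$. Replace the reports by $v$ one at a time. At each step the agent's price for $a$ is at most $K$, so $v$ forces $a$ at her menu.

Now let the mechanism be onto, with $n\ge2$. Let $O(s)$ be the range of the section in which agent $n$ reports the type $s$. We prove a dichotomy.

**(V)** *Either $O(s)=A$ for all $s$, or for every $a$ we have $O(K\mathbf 1_a)=\{a\}$ for all large $K$.*

Let $s$ have valuation $w$, let $w'$ be a reference type, and let $a\ne e$. We first show that
$$a\in O(s),\quad e\in O(w'),\quad w'_a>w_a+Lw'_e\quad\Longrightarrow\quad a\in O(w')\text{ and }e\in O(s).\tag{2}$$
Suppose not, and let the other agents all report $\alpha\mathbf 1_a+\beta\mathbf 1_e$. If $a\notin O(w')$, choose $\beta$ large and then $\alpha$ much larger. If $e\notin O(s)$, choose them in the opposite order. By (U), the report $s$ yields $a$ and the report $w'$ yields $e$. Agent $n$'s menu $R$ then satisfies
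$$w'_a-w_a\le w'_a-R_a\le L(w'_e-R_e)\le Lw'_e,$$
a contradiction.

Say that $e$ *survives* $a\neq e$ if $e\in O(w')$ for reference types with $w'_a-Lw'_e$ arbitrarily large. In that case, by (2), every $O(s)$ that contains $a$ also contains $e$. If no alternative survives another, the second case of (V) holds.

Suppose that $e$ survives $a$, and let $c\ne a,e$. For any $\beta$ and all large $\alpha$, (U) applied to the whole mechanism gives $a\in O(\alpha\mathbf 1_a+\beta\mathbf 1_c)$. This range then contains $e$, so $e$ survives $c$. Thus an alternative that survives one other survives all others, and belongs to every $O(s)$.

Now take $b\ne e$ and $c\ne b,e$. Some $O(s)$ contains $b$. By (2), there is a $\beta$ such that $b\in O(\beta\mathbf 1_b+\gamma\mathbf 1_c)$ for all $\gamma$. So $b$ survives $c$, and $b$ also belongs to every $O(s)$. This proves (V).

We prove the claim by induction on $n$. For $n=1$ it is ontoness. Let $n\ge2$, and suppose that no agent is active. The second case of (V) would make agent $n$ active, so every section obtained by fixing her report is onto.

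Fix $a$. For each $i<n$, there is a section with free agents $i$ and $n$ in which some menu of $i$ is not finite. If this section is not onto, no menu of $i$ in it is finite. If it is onto, the second case of (V) holds in it. Either way, $i$ has a non-finite menu against $K\mathbf 1_a$ for all large $K$.

For large $K$, fixing agent $n$'s report at $K\mathbf 1_a$ therefore gives an onto section with no active agent. This contradicts the induction hypothesis. ∎

## B Proof of Claim 3

Write $P(s)\in S$ for agent 1's menu against a type $s$, and $Q(t)$ for agent 2's menu against a type $t$. Let $G_0\subseteq S^2$ be the closure of the set of pairs $(w,P(w))$ for reference types $w$. Let $G$ consist of $G_0$ and all pairs $(w,P(s))$, where $s$ is any type with valuation $w$.

Suppose that $(w,R)\in G$ and that $v$ forces $a$ at $R$. Then
$$Q_a(v)\le w_a,\qquad\text{and}\qquad Q(v)\ge w\ \text{ if }w_a=0.\tag{3}$$
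If $(w,R)\in G_0$, then also
$$w_b-Q_b(v)\le L\big(w_a-Q_a(v)\big)\quad\text{for all }b.\tag{4}$$
For pairs that come from types, these follow from Claim 1, because $a$ is chosen. Since forcing is open, (4) and the first part of (3) pass to limits. Together they imply the second part of (3) on $G_0$.

**Step 1: comparing two menus.** Let $\rho(y)=\max(Ly,y/L)$. For $(w,R),(w',R')\in G$ and $\Delta=R'-R$, we claim that
$$w'_e=0,\quad w'_a>w_a\quad\Longrightarrow\quad\Delta_a\le\rho(\Delta_e).\tag{5}$$
Suppose that $\Delta_a>\rho(\Delta_e)$. Put
$$v=\begin{cases}R'_a\mathbf 1_a+(R'_e+\varepsilon)\mathbf 1_e&\text{if }\Delta_e\ge0,\\ (R_a+\varepsilon)\mathbf 1_a+R_e\mathbf 1_e&\text{if }\Delta_e<0.\end{cases}$$
For small $\varepsilon>0$, this valuation forces $a$ at $R$ and $e$ at $R'$. By (3), $w'_a\le Q_a(v)\le w_a$, a contradiction.

**Step 2: a monotone version of $P$.** Fix $e$, and let $S_e=\{w\in S:w_e=0\}$. Write $R\sqsubseteq R'$ if $\Delta=R'-R$ satisfies $\Delta_e\ge0$ and $\Delta_a\le L\Delta_e$ for all $a\ne e$. This is the coordinatewise order in the linear coordinates $R_e$ and $LR_e-R_a$.

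For points of $S$, the inequalities $\Delta_a\le\rho(\Delta_e)$ for all $a\ne e$ imply $R\sqsubseteq R'$, since $\Delta$ cannot be negative in every coordinate. By (5), the monotone limit
$$f(w)=f_e(w)=\lim_{\varepsilon\downarrow0}P(w+\varepsilon\mathbf 1_{-e})$$
therefore exists for $w\in S_e$, and $(w,f(w))\in G_0$. Passing to the limit in (5) gives, for $(w,R)\in G$, $w'\in S_e$ and $a\ne e$,
$$w'_a\ge w_a\quad\Longrightarrow\quad f(w')_a-R_a\le\rho\big(f(w')_e-R_e\big).\tag{6}$$
So $f$ is $\sqsubseteq$-increasing. It is continuous from above, because $f(w)\sqsubseteq f(w')\sqsubseteq P(w+2\varepsilon\mathbf 1_{-e})$ whenever $w\le w'\le w+\varepsilon\mathbf 1_{-e}$.

For $a\ne e$, call $\Delta$ an *$a$-step* if
$$\Delta_a\le0\le\Delta_e\qquad\text{and}\qquad\Delta_e/L\le\Delta_b\le L\Delta_e\quad(b\ne a).$$
For $\alpha\ge0$, the difference $f(w+\alpha\mathbf 1_a)-f(w)$ is an $a$-step. The bounds on $\Delta_b$ come from (6), used in both directions. If $\Delta_e=0$, then (6) gives $\Delta_a\le0$. If $\Delta_e>0$, then all coordinates other than $a$ are positive, so again $\Delta_a\le0$.

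Limits of $a$-steps are $a$-steps. A vector that is both an $a$-step and a $b$-step, with $a\ne b$, is zero.

**Step 3: one increment controls the next.** Let $a,b,e$ be distinct, $u\in S_e$, and $\gamma>L\alpha\ge0$. Put
$$R=f(u),\qquad R'=f(u+\gamma\mathbf 1_b),\qquad R''=f(u+\gamma\mathbf 1_b+\alpha\mathbf 1_a).$$
We prove that, in the maximum norm,
$$\|R''-R'\|\le2L^2\,\|R'-R\|.\tag{7}$$

We first find valuations $v^\varepsilon\to R$ that force $b$ at $R$ and satisfy $\liminf_{\varepsilon\downarrow0}Q_a(v^\varepsilon)\ge u_a$. Let $u(r)$ denote $u$ with its $b$-coordinate replaced by $r$.

*Case 1: $R$ has a zero other than $b$.* The $b$-step $R-f(u(0))$ then has $e$-coordinate zero. So $f(u(0))=R+\eta\mathbf 1_b$ with $\eta\ge0$. If $R$ has a zero outside $\{b,e\}$, take $v^\varepsilon=R+\varepsilon\mathbf 1_b+\varepsilon^2\mathbf 1_e$. Otherwise $R_e=0$, and we take $v^\varepsilon=R+\varepsilon\mathbf 1_b-\varepsilon\mathbf 1_{A\setminus\{b,e\}}$.

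For small $\varepsilon$, this vector lies in $S$ and forces $b$ at $R$. At $f(u(0))$ it forces $b$ if $\eta=0$, and $e$ if $\eta>0$. Since $u(0)$ vanishes at both $b$ and $e$, (3) gives $Q_a(v^\varepsilon)\ge u_a$.

*Case 2: $b$ is the only zero of $R$.* Take $v^\varepsilon=R-\varepsilon\mathbf 1_{-b}$. Let $r\le u_b$ be least with $f(u(r))=R$. It exists by continuity from above.

Let $0\le r'<r$. The nonzero $b$-step $R-f(u(r'))$ has a positive $e$-coordinate, since otherwise $f(u(r'))$ would have no zero. By (6),
$$P(r'\mathbf 1_b)_e\le f(u(r'))_e<v^\varepsilon_e$$
for small $\varepsilon$. As $v^\varepsilon_b=0$, Claim 1(1) shows that $b$ is not chosen at the profile $(v^\varepsilon,r'\mathbf 1_b)$. Agent 2 thus gets an alternative that she values at $0$, so $Q_b(v^\varepsilon)\ge r'$.

Hence $\liminf Q_b(v^\varepsilon)\ge r$, which is also true if $r=0$. By (4) for the pair $(u(r),R)$, we have $u_a-Q_a(v^\varepsilon)\le L(r-Q_b(v^\varepsilon))$. This gives the required limit.

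In both cases $Q_b(v^\varepsilon)\le u_b$ by (3). If $v^\varepsilon$ forced $a$ at $R''$, then (4) would give
$$\gamma\le u_b+\gamma-Q_b(v^\varepsilon)\le L\big(u_a+\alpha-Q_a(v^\varepsilon)\big),$$
which is false for small $\varepsilon$. Since forcing is open, the valuation $R$ does not force $a$ at $R''$. So some $c\ne a$ is plausible for $R$ at $R''$, and therefore
$$R''_c\le R_c\qquad\text{and}\qquad R_a-R''_a\le L(R_c-R''_c).$$
Let $h=\|R'-R\|$, and let $\Delta=R''-R'$, which is an $a$-step. The first inequality gives $0\le\Delta_c\le h$, so $0\le\Delta_d\le L^2h$ for all $d\ne a$. Also $R_c-R''_c\le h$, so the second gives $0\le-\Delta_a\le(L+1)h$. This proves (7).

**Step 4: continuity.** Let $w\in S_e$ with $w_a>0$, and take $b\ne a,e$. For small $h>0$, put
$$y_0=w-(1+4L^2)h\mathbf 1_a,\quad y_1=w-h\mathbf 1_a,\quad y_2=y_1+2Lh\mathbf 1_b,\quad y_3=w+2Lh\mathbf 1_b.$$
As $h\to0$, the points $f(y_0)$ and $f(y_1)$ have the same monotone limit. Applying (7) to $y_0,y_1,y_2$ and then to $y_1,y_2,y_3$ gives $f(y_3)-f(y_1)\to0$. Since $f(y_3)\to f(w)$, the map $f$ is continuous in each coordinate.

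Let $(w,R)\in G$ with $0\ne w\in S_e$, and put $\Delta=f(w)-R$. Take any $a,c$ with $w_a>0=w_c$. Use (5), with $c$ in place of $e$, to compare $(w,R)$ with the two pairs $(w\pm h\mathbf 1_a,f(w\pm h\mathbf 1_a))$. Letting $h\to0$ gives
$$\Delta_a\le\rho(\Delta_c),\qquad-\Delta_a\le\rho(-\Delta_c).$$
So $\Delta_a$ and $\Delta_c$ have the same sign in $\{-,0,+\}$. All coordinates of $\Delta$ therefore have the same sign, and $\Delta=0$.

It follows that $f_e(0)=\lim_{h\downarrow0}P(h\mathbf 1_a)$ for every $a\ne e$. Since $m\ge3$, this point does not depend on $e$. If $(0,R)\in G$ and $\Delta=f_e(0)-R$, then (6) gives $\Delta_a\le\rho(\Delta_e)$ for all pairs $a\ne e$. Again $\Delta=0$.

Thus $G=G_0$ is the graph of a function $P$ of the valuation, equal to $f_e$ on $S_e$. The graph is closed, and $P$ is bounded on bounded sets by monotonicity. So $P$ is continuous.

**Step 5: agent 2 is active.** By symmetry, $Q$ is then a continuous function of agent 1's valuation. Fix $w$ and $a$, and let $v\to P(w)$ through valuations that force $a$ at $P(w)$. The profile $(v,w)$ yields $a$, so $a$ is plausible for $w$ at $Q(v)$, and hence at $Q(P(w))$. As $a$ is arbitrary, Claim 1(4) gives $Q(P(w))=w$. Symmetrically, $P(Q(v))=v$.

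**Step 6: agent 2 is not active.** Let $Q_a(t)=\infty$, and take any $b,e$ such that $a,b,e$ are distinct. The vectors $P(K\mathbf 1_a)-P(0)$ are $a$-steps. If their $e$-coordinates were unbounded, all prices other than that of $a$ would eventually exceed the valuation of $t$, and $a$ would be chosen. So $P(K\mathbf 1_a)$ is bounded, and it converges monotonically to some $R^a$.

Fix $\beta\ge0$. Apply (7) with a first increment of length $L\beta+1$ in direction $a$ and a second of length $\beta$ in direction $b$. It shows that $P(K\mathbf 1_a+\beta\mathbf 1_b)\to R^a$. Hence $P(\beta\mathbf 1_b)\sqsubseteq R^a$, and as $\beta\to\infty$ these points converge to some $R^b\sqsubseteq R^a$. Exchanging $a$ and $b$ gives $R^a=R^b$.

Now $R^a-P(0)$ is both an $a$-step and a $b$-step, so it is zero. As $b\neq a$ was arbitrary, $P(K\mathbf 1_c)=P(0)$ for all $c$ and $K$.

Let $v$ force an alternative $d$ at $P(0)$. For $c\ne d$, (3) gives $Q_c(v)\ge K$ for all $K$. So $(v,w)$ yields $d$ for every $w$, and $d$ is plausible for $v$ at $P(w)$. Letting $v\to P(0)$, we see that every $d$ is plausible for $P(0)$ at $P(w)$. By Claim 1(4), $P(w)=P(0)$. ∎

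## C Proof of Claim 4

Let $i$ be active. Claim 3 applies to every two-agent section that contains $i$, so $P_i$ depends only on valuations. Let $j$ be inactive. She is inactive in some section with free agents $i,j$, and there $P_i$ is constant in her valuation. It suffices to show that this constancy persists when one further agent $k$ changes her valuation from $y$ to $y'$.

Write $P_i(w,y)$, where $w$ is agent $j$'s valuation. Suppose that $P_i(\cdot,y)\equiv R$ while $P_i(\cdot,y')$ is not constant. By Claim 3, the latter map is onto $S$. Given $a$, choose $w$ with $P_i(w,y')=K\mathbf 1_{-a}$, where $K>\max_bR_b$.

Then $P_i(w,\cdot)$ is not constant. By Claim 3, agent $k$'s menu is $y$ when $i$ reports $R$ and $j$ reports $w$. The valuation $R$ forces $a$ at $K\mathbf 1_{-a}$, so the profile $(R,w,y')$ yields $a$. Hence $a$ is plausible for $y'$ at the menu $y$. This holds for every $a$, so $y'=y$, a contradiction. ∎

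## D Proof of Claim 5

### At least three active agents

Let $1,2,3$ be any three active agents, and fix the other reports. Each report of agent 3 gives a homeomorphism $Q$ from agent 1's valuation to agent 2's menu. The report $Q(R)$ of agent 2 then gives agent 1 the menu $R$.

Call $Q$ an *$a$-chart* for a finite set $\Omega\subset S$ if $a$ is the only zero of $Q(v)$ for every $v\in\Omega$. Such charts exist. If agent 3 reports $K\mathbf 1_a$ with $K$ large, then $(v,\mathbf 1_{-a},K\mathbf 1_a)$ yields $a$ for all $v\in\Omega$. Claim 1(1) then gives $Q(v)\ge\mathbf 1_{-a}$.

**Step 1: demands.** Let $t\in T_1$ have valuation $v$, and let $Q$ be an $a$-chart for $\{v,R\}$. Then
$$a\in D(t,R)\iff Q(v)\ge Q(R).\tag{8}$$
If $a\in D(t,R)$, take $R'\to R$ with $D(t,R')=\{a\}$. The profile $(t,Q(R'))$ yields $a$, and $Q_a(R')=0$ for $R'$ near $R$. So $Q(v)\ge Q(R')$, and we pass to the limit.

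Conversely, suppose that $Q(v)\ge Q(R)$. The valuation $w=Q(R)-\varepsilon\mathbf 1_{-a}$ demands only $a$ at $Q(v)$. So $a\in D(t,Q^{-1}(w))$, and Claim 1(2) lets us take $\varepsilon\to0$.

By (8), the demand is a function $D_1(v,R)$ of the valuation and the menu. Its graph is closed, because a chart for $\{v,R\}$ also serves for nearby points. The same holds for every active agent. For any report of agent 3, it follows that
$$D_1(v,R)=D_2(Q(R),Q(v)).\tag{9}$$
Indeed, if the left side is $\{a\}$, then $a$ is chosen at $(v,Q(R))$ and so belongs to the right side. Claim 1(2) and the closed graph give the inclusion $\subseteq$ in general. The other inclusion is symmetric.

**Step 2: an order for each pair of alternatives.** For $a\ne b$, write $v\succeq_{ab}v'$ if some $R\in S$ has $a\in D_1(v,R)$ and $b\in D_1(v',R)$. By definition, $v\succeq_{ab}v'$ is equivalent to $v'\succeq_{ba}v$. By (9), for any $Q$ it is also equivalent to the existence of a $w$ with
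$$a\in D_2(w,Q(v))\qquad\text{and}\qquad b\in D_2(w,Q(v')).\tag{10}$$
This has two consequences.

- If $Q_a(v)\le Q_a(v')$ and $Q_b(v)\ge Q_b(v')$, then $v\succeq_{ab}v'$. Take $w=Q_a(v)\mathbf 1_a+Q_b(v')\mathbf 1_b$ and use Claim 1(1).
- If $Q_a(v)=Q_a(v')$ and $v\succeq_{ab}v'$, then $Q_b(v)\ge Q_b(v')$. Indeed, the type $w$ in (10) has $(b,Q_b(v'))\succcurlyeq(a,Q_a(v))\succcurlyeq(b,Q_b(v))$.

So $Q_b$ represents $\succeq_{ab}$ on the set where $Q_a=0$. Since every finite set has an $a$-chart, we obtain the following properties.

**(O1)** *The relation $\succeq_{ab}$ is complete, transitive, nontrivial and closed.* For closedness, use a chart for the two limit points.

**(O2)** *We have $a\in D_1(v,R)$ if and only if $v\succeq_{ab}R$ for all $b\ne a$.* This is (8).

**(O3)** *Given $a$ and points $v^b$ for $b\ne a$, exactly one $v$ satisfies $v\sim_{ab}v^b$ for all $b\ne a$.* In an $a$-chart for the given points, prescribe $Q_a(v)=0$ and $Q_b(v)=Q_b(v^b)$. For uniqueness, use a chart for two solutions.

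**(O4)** *For distinct $a,b,c$, if $v\succeq_{ab}v'$ and $v\succeq_{bc}v'$, then $v\succeq_{ac}v'$, strictly if either premise is strict.* In a $b$-chart the premises say that $Q_a(v)\le Q_a(v')$ and $Q_c(v)\ge Q_c(v')$, so the first consequence above applies. If also $v'\succeq_{ac}v$, the same implication reverses both premises. This gives strictness.

**(O5)** *Define these orders for every active agent. With all other reports fixed, the map from one active agent's valuation to another's menu reverses every $\succeq_{ab}$, and so does its inverse.* By (O2) for agent 2, (10) gives $Q(v')\succeq_{ab}w\succeq_{ab}Q(v)$ in her order. The inverse is a map of the same kind.

**Step 3: addition.** Let $\mu(w,y)$ be agent 1's menu when agents 2 and 3 report $w$ and $y$. Let $\sigma$ and $\tau$ be the inverses of $\mu(\cdot,0)$ and $\mu(0,\cdot)$. Define
$$v\oplus v'=\mu(\sigma(v),\tau(v')),\qquad o=\mu(0,0).$$
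Then $o$ is a two-sided identity. By (O5), left and right translations are bijections of $S$ that preserve agent 1's orders in both directions. So $\oplus$ descends to each linearly ordered quotient $H_{ab}=S/{\sim_{ab}}$, where the translations are order automorphisms.

Let $a,b,c$ be distinct. By (O3), every pair of classes in $H_{ab}\times H_{bc}$ comes from a point of $S$. By (O4), the pair determines the class of that point in $H_{ac}$. This defines a homomorphism $g:H_{ab}\times H_{bc}\to H_{ac}$, and $g(y,z)=g(y,o)\oplus g(o,z)$. The maps $g(\cdot,o)$ and $g(o,\cdot)$ are onto, by (O3) applied at $c$ and at $a$. Computing $g(y\oplus y',z\oplus z')$ in two ways therefore gives
$$(\xi\oplus\xi')\oplus(\eta\oplus\eta')=(\xi\oplus\eta)\oplus(\xi'\oplus\eta')\qquad\text{throughout }H_{ac}.$$
Setting $\xi=\eta'=o$ gives commutativity, and setting $\eta=o$ gives associativity. So $H_{ac}$ is a nontrivial ordered abelian group.

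By (O1), it is a continuous image of the connected space $S$. It is therefore densely ordered and Dedekind complete, and so Archimedean. Hölder's theorem [9] states that an Archimedean ordered group embeds as an ordered subgroup of $(\mathbb R,+)$. Completeness and density give $H_{ac}\cong\mathbb R$. Hence there is an onto homomorphism $\lambda_{ac}:(S,\oplus)\to(\mathbb R,+)$ that represents $\succeq_{ac}$.

**Step 4: coordinates.** Fix $e$, and put $\theta^e=0$ and $\theta^a=\lambda_{ae}$ for $a\ne e$. By (O3), $\theta=(\theta^a)_a$ induces a bijection from $S$ to $\mathbb R^A/\mathbb R\mathbf 1_A$.

Let $a,b\ne e$ be distinct. By (O4), $\lambda_{ab}$ is a function of $(\theta^a,\theta^b)$ that is strictly increasing in the first variable and strictly decreasing in the second. This function is additive. So $\lambda_{ab}=r_{ab}\theta^a-r'_{ab}\theta^b$ with positive coefficients.

Fix $d\ne e$, and rescale the coordinates $\theta^b$ with $b\ne d,e$ so that $r_{db}=r'_{db}$. The point with $\theta^a=1$ for all $a\ne e$ is then $\sim_{db}$-equivalent to $o$ for all such $b$. By (O4), it is $\sim_{ab}$-equivalent to $o$ for all distinct $a,b\ne e$, so $r_{ab}=r'_{ab}$. Thus $\theta^a-\theta^b$ represents $\succeq_{ab}$ for every pair, and (O2) becomes (1).

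### Two active agents, one with a 1-rich type set

Let $P$ and $Q$ be as in Claim 3. Suppose that agent 1 has a homeomorphism $\theta:S\to\mathbb R^A/\mathbb R\mathbf 1_A$ and, for each valuation $v$, a type $t_v$ with $D(t_v,R)\subseteq\operatorname{argmax}(\theta(v)-\theta(R))$ for all $R\in S$. If $T_1$ is $1$-rich, the quotient map has this property. For every type $s$ of agent 2, with valuation $w$, we claim that
$$D(s,Q(v))=\operatorname{argmax}\big(\theta(v)-\theta(P(w))\big).$$
If either side is $\{a\}$, then $(t_v,s)$ yields $a$, so $a$ belongs to the other side. For each side, the set of $v$ at which it contains $a$ is the closure of the set at which it equals $\{a\}$. So the two sides agree.

This is (1) for agent 2, with the homeomorphism $-\theta\circ P$. Repeating the argument with the agents exchanged gives (1) for all types of agent 1. ∎

## E Proof of Claim 6

Let the active agents be 1 and 2, and use the notation of Appendix B. Unanimity gives $P(\varepsilon\mathbf 1_a)_a\le\varepsilon$, so $P(0)=0$ by continuity. Put
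$$Z=\{(v,w):v=P(w)\},\qquad Z_e=\{(v,w)\in Z:w_e=0\}.$$
By (6), two points $(v,w),(v',w')$ of $Z_e$ satisfy the following for every $a$ (trivially for $a=e$).

**(Z)** *If $w'_a\ge w_a$ and $v'_a\ge v_a$, then $v'_e\ge v_e$. If $w'_a=w_a$, then $v'_a-v_a$ and $v'_e-v_e$ have the same sign.*

Comparison with the origin also gives $v_a\le Lv_e$ on $Z_e$. Since $P$ is a homeomorphism of $S$, it follows that $P(\beta\mathbf 1_c)_e$ runs from $0$ to $\infty$ with $\beta$, for each $c\ne e$.

**A level function.** By (Z), on $Z_e\cap Z_{e'}$ we have $v_e=\gamma_{ee'}(v_{e'})$ for a scale $\gamma_{ee'}$, where $\gamma_{ee}$ is the identity. Since $m\ge4$, any three sets $Z_e,Z_{e'},Z_{e''}$ contain a common curve $w=\beta\mathbf 1_c$. Hence $\gamma_{ee''}=\gamma_{ee'}\circ\gamma_{e'e''}$.

Fix $e_0$. The formula $\lambda=\gamma_{e_0e}(v_e)$ on $Z_e$ then defines a continuous function on $Z$ with compact sublevel sets.

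**The functions $F_a$.** Fix $a$, $y\ge0$ and $c\ne a$. Consider the curve in $Z$ given by $w=y\mathbf 1_a+\beta\mathbf 1_c$, $\beta\ge0$. Along it, $v_a$ runs from $0$ to $\infty$. Indeed, relative to any $e\ne a,c$, the starting point $P(y\mathbf 1_a)$ is an $a$-step, the later increments are $c$-steps, and $v_e\ge P(\beta\mathbf 1_c)_e\to\infty$.

Take a point of $Z_e$ and a point of $Z_{e'}$, for any $e,e'$, with the same pair $(v_a,w_a)$. For $c\notin\{a,e,e'\}$, the curve above contains a point of $Z_e\cap Z_{e'}$ with this pair. By (Z), all three points have the same level. So
$$\lambda(v,w)=F_a(v_a,w_a)\quad\text{on }Z$$
for a function $F_a$ on $[0,\infty)^2$ with $F_a(0,0)=0$.

By (Z), $F_a$ is strictly increasing in its first variable and nondecreasing in its second. Compactness of the sublevel sets shows that it is unbounded in each variable and has a closed graph. Being monotone, it is locally bounded, and hence continuous.

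Suppose that $F_a(z,y)=F_a(z,y')$. Realize both pairs on curves with the same $c$, taking $\beta=0$ if $z=0$. The two points have the same $v_a$, and the same $v_e$ for every $e\ne a,c$. If $z=0$, both lie in $Z_c$, so they also have the same $v_c$. If $z>0$, then $v_e\ge z/L>0$ for all $e\ne c$, so $v_c=0$ in both. Injectivity of $P$ gives $y=y'$.

Thus the $F_a$ are as required in Mechanism 2. Every point of $Z$ is balanced. Balanced partners are unique, so $Z$ is exactly the set of balanced pairs.

**The types match.** Let $t\in T_1$ have valuation $v$, and put $q=Q(v)$. Suppose that two relevant outcomes satisfy
$$(a,z)\succcurlyeq_t(b,z')\qquad\text{but}\qquad F_a(z,q_a)>F_b(z',q_b).$$
Then $a\ne b$ and $z'<v_b$. Increasing $z'$ slightly makes the preference strict and keeps these inequalities. Let $R\in S$ equal $v$, except that $R_a=z$ and $R_b=z'$. Let $s$ be agent 2's reference type $Q(R)$. The profile $(t,s)$ yields $a$, so $(a,q_a)\succcurlyeq_s(b,q_b)$.

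We construct another balanced pair $(v',q')$. If $q$ has a zero other than $b$, put $(q'_a,q'_b)=(q_a,q_b+\varepsilon)$. Otherwise put $(q'_a,q'_b)=(q_a-\varepsilon,q_b)$. For small $\varepsilon>0$, the number $\ell=F_a(z,q'_a)$ satisfies
$$F_b(z',q'_b)<\ell\le\lambda(v,q).$$
Put $v'_a=z$, and choose $v'_b\in(z',v_b]$ with $F_b(v'_b,q'_b)=\ell$. For each other $d$, obtain $(v'_d,q'_d)$ by shrinking $(v_d,q_d)$ proportionally until $F_d$ equals $\ell$. Both $v'$ and $q'$ retain a zero. So the pair is balanced, and $q'=Q(v')$.

Only $b$ has $R_b<v'_b$, so the profile $(v',s)$ yields $b$. Hence
$$(b,q_b)\succcurlyeq_s(b,q'_b)\succcurlyeq_s(a,q'_a)\succcurlyeq_s(a,q_a),$$
and one of the outer comparisons is strict. This contradicts $(a,q_a)\succcurlyeq_s(b,q_b)$.

So on relevant outcomes, $(a,z)\succcurlyeq_t(b,z')$ implies $F_a(z,q_a)\le F_b(z',q_b)$. If the preference is strict, then $z<v_a$, and by continuity the preference persists after a small increase of $z$. The inequality is then strict too. Thus $t$ matches Mechanism 2. This argument used only the description of $Z$ as the set of balanced pairs, so it applies equally to agent 2.

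Finally, the two menus are $r=P(w)$ and $q=Q(v)$, and the chosen alternative lies in $D(t,r)=\operatorname{argmin}_aF_a(r_a,q_a)$. ∎
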